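\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\rf}{\par\noindent\hangindent .25in }

\begin{document}

\title{Efficient estimation for the proportional covariance model\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficiency bound for the proportionality coefficients of $K$ normal covariance matrices is found and attained. The number $K$ is fixed, the sample sizes are of the same order $n$, the dimension satisfies $p=o(n^{3/2})$, and no condition is placed on the common covariance matrix. The bound is a local minimax bound for estimators that are told the eigenvalues of this matrix but not its eigenvectors. One estimator, which is told neither, attains it for every spectrum. Its asymptotic covariance matrix is the classical one with $p$ replaced by an effective dimension, which is estimated consistently. When $p/n$ and the spectrum converge, the effective dimension is given by an integral of the cube of the limiting sample spectral density. Maximum likelihood is inefficient for every common covariance matrix when $p/n\to\gamma\in(0,1)$. As an application, a locally asymptotically maximin test for homogeneity of covariance matrices is obtained.
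\end{abstract}

\section{Introduction}

Suppose that independent samples of sizes $n_k+1$ are drawn from $K\ge2$ normal populations in $\RR^p$ with positive definite covariance matrices $\Sigma_k$. The sample covariance matrices $S_k$ then satisfy $n_kS_k\sim W_p(\Sigma_k,n_k)$, and they may be singular. The proportional covariance model is
\begin{equation}\label{model}
\Sigma_k=c_k\Sigma_1\qquad(2\le k\le K).
\end{equation}
We ask how accurately the $c_k$ can be estimated from the $S_k$ when $p$ is large and nothing is known about $\Sigma_1$.

For fixed $p$, likelihood inference was developed by Federer (1951), Guttman, Kim and Olkin (1985), Flury (1986), Eriksen (1987) and Jensen and Johansen (1987). Kim (2021) inverted the information matrix through the Cholesky root of $\Sigma_1$, obtained an asymptotic covariance matrix for the coefficients that is free of $\Sigma_1$, and based a test of homogeneity on it. For large $p$, tests of the model \eqref{model} itself were given by Xu et al.\ (2014), Tsukuda and Matsuura (2019) and Mei, Wang and Yao (2026). We are not aware of an efficiency theory for the coefficients in that setting.

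There is an old reason to doubt maximum likelihood here. Stein used the model \eqref{model} to show that procedures invariant under all linear transformations need not be admissible or minimax (Lehmann and Romano, 2005, Chapters 6 and 8). For related covariance problems, James and Stein (1961) and Gerard and Hoff (2015) obtained minimax estimators from the triangular group, and McCormack and Hoff (2023) compared maximum likelihood with a partial trace estimator. Minimaxity concerns only the worst covariance matrix. We determine the best accuracy for each spectrum, and attain it for all spectra at once.

Let $n=\sum n_k$, $r_k=n_k/n$, $m=\min(n,p)$ and $M=\max(n,p)$. We write \eqref{model} as
\[
\Sigma_k=e^{\theta_k}\Sigma,\qquad \theta\in\cH=\Big\{h\in\RR^K:\sum r_kh_k=0\Big\},
\]
so that $c_k=e^{\theta_k-\theta_1}$. The space $\cH$ has the norm $|h|^2=\sum r_kh_k^2$ and is identified isometrically with $\RR^{K-1}$. \emph{Throughout, $K$ is fixed and $r_k\ge r_0>0$.} Limits are taken as $n\to\infty$, with $p$, $\theta$ and $\Sigma$ depending on $n$ in any way that meets the stated conditions. The limit theorems are therefore uniform in $\theta$ and $\Sigma$. Constants $C$ depend only on $K$ and $r_0$.

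Let $\lambda_1(\theta)\ge\dots\ge\lambda_m(\theta)$ be the nonzero eigenvalues of $\sum n_ke^{-\theta_k}S_k$. For $\beta\ge0$ define
\begin{equation}\label{crit}
L_\beta(\theta)=n\sum_{i=1}^m\log\lambda_i+\sum_{i<j}\log\Big\{1+\beta\,\frac{(\lambda_i-\lambda_j)^2}{4\lambda_i\lambda_j}\Big\}.
\end{equation}
For $p<n$, $-L_0/2$ is the profile log-likelihood up to a constant, and the maximum likelihood estimator $\hat\theta_{ML}$ minimizes $L_0$. The function $L_1$ is convex, and we denote its minimizer by $\tilde\theta$. Our estimator is
\begin{equation}\label{est}
\hat\theta=\operatorname{argmin}\big\{L_\beta(\theta):|\theta-\tilde\theta|\le(m\beta)^{-1/2}\big\},\qquad\beta=M/\sqrt n.
\end{equation}
Under the conditions of our theorems these minimizers exist and are unique with probability tending to one. Otherwise they may be defined arbitrarily.

The main result, Theorems 4.2 and 5.1, holds for $p=o(n^{3/2})$. There is an effective dimension $d=d(\Sigma)$ such that
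\[
(nd/2)^{1/2}(\hat\theta-\theta)\ \to\ N(0,I_{K-1})
\]
in distribution, and no estimator is better in the local minimax sense, even if it knows all the eigenvalues of $\Sigma$. Suppose, for example, that $p/n\to\gamma<1$ and that the $\lambda_i/n$ have a limiting density $f$. Then Theorem 5.2 gives
\begin{equation}\label{three}
\frac dp\ \to\ (1-\gamma)+\frac{\gamma^2}3+\frac{4\pi^2\gamma^2}3\int_0^\infty x^2f(x)^3\,dx .
\end{equation}
Maximum likelihood collects only the first term. A minimax estimator is guaranteed the first two. The estimator \eqref{est} collects all three, and it remains efficient when $n\le p=o(n^{3/2})$, where maximum likelihood gives no estimate.

The idea of reaching an information bound by estimating the score goes back to Stein (1956) and Stone (1975). Our estimated score is a smoothed form of Stein's (1986) eigenvalue correction, close to that of Ledoit and Wolf (2022). The random matrix theory of such corrections (Ledoit and P\'ech\'e, 2011; Benaych-Georges, 2022) restricts the spectrum of $\Sigma$. We use instead a concavity property (Lemma 2.2) and an algebraic inequality (Lemma 3.1), both of which hold for every spectrum.

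Section 2 computes the information matrix. Section 3 estimates the score and the information. Section 4 derives the asymptotic distributions. Section 5 proves the efficiency bound and evaluates it. Section 6 treats the hypothesis of homogeneity.

\section{The information matrix for the proportionality coefficients}

Write $n_kS_k=X_k^TX_k$, where $X_k$ has $n_k$ independent $N_p(0,\Sigma_k)$ rows, and stack the $X_k$ into an $n\times p$ matrix $X$ with law $\PP_{\theta,\Sigma}$. Let $\bar\PP_\theta$ be the average of $\PP_{\theta,O\Sigma O^T}$ over a Haar orthogonal matrix $O$. This mixture describes a statistician who knows only the spectrum of $\Sigma$.

For $h\in\cH$ put $H=\diag(h_1I_{n_1},\dots,h_KI_{n_K})$, and define $\Theta$ from $\theta$ in the same way. Then $\tr H=0$, $\tr H^2=n|h|^2$ and $\|H\|_{op}\le C|h|$. The $\lambda_i(\theta)$ are the nonzero eigenvalues of $e^{-\Theta/2}XX^Te^{-\Theta/2}$. All our statistics are functions of $XX^T$, whose law is the same under $\PP_{\theta,\Sigma}$ and $\bar\PP_\theta$.

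Put $u_i=\log\lambda_i$ and $u_{ij}=u_i-u_j$. The density $F_\theta$ of $\bar\PP_\theta$ is a constant, free of $\theta$, times $\exp\{-\Phi(u(\theta))/2\}$, where
\[
\Phi(u)=-2\log\int\exp\Big(-\frac12\sum_{i=1}^m\lambda_i\,o_i^T\Sigma^{-1}o_i\Big)dO
\]
and the $o_i$ are the columns of $O$. Define
\[
a=\nabla_u\Phi,\qquad\alpha=a-M\one,\qquad A=E\|\alpha\|^2 .
\]
When no argument is shown, quantities are evaluated at the true $\theta$. At that value the $\lambda_i$ are almost surely distinct. By orthogonal invariance we may write
\[
e^{-\Theta/2}XX^Te^{-\Theta/2}=V\diag(\lambda_1,\dots,\lambda_m,0,\dots,0)V^T,
\]
with $V$ Haar distributed on $O(n)$ and independent of $u$. Let $G=V^THV$ and $\nu=n/\{(n-1)(n+2)\}$.

\begin{lemma}
The first two derivatives of $u_i(\theta+th)$ at $t=0$ are
\[
-G_{ii}\qquad\text{and}\qquad\sum_{j\le m,\,j\ne i}G_{ij}^2\coth(u_{ij}/2)+\sum_{j>m}G_{ij}^2 .
\]
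For a fixed symmetric matrix $B$, $\tr BG$ has mean zero and variance $2\nu|h|^2\{\tr B^2-(\tr B)^2/n\}$.
\end{lemma}

\begin{proof}[Proof of Lemma 2.1]
The $\lambda_i(\theta+th)$ are the eigenvalues of the $m\times m$ matrix with entries $(\lambda_i\lambda_j)^{1/2}(e^{-tG})_{ij}$. Perturbation of a simple eigenvalue gives $\lambda_i'=-\lambda_iG_{ii}$ and
\[
\lambda_i''=\lambda_i(G^2)_{ii}+2\sum_{j\le m,\,j\ne i}\frac{\lambda_i\lambda_jG_{ij}^2}{\lambda_i-\lambda_j}.
\]
The first assertion follows, since $\coth(u_{ij}/2)=(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$. The traceless symmetric matrices form an irreducible representation of $O(n)$ of dimension $(n-1)(n+2)/2$. On this space $G$ therefore has mean zero and a scalar covariance operator, which is determined by $\tr G^2=n|h|^2$.
\end{proof}

For $b\in\RR^m$ let $D(b)=\sum b_i^2-(\sum b_i)^2/n$. By Lemma 2.1, the score of $\bar\PP_\theta$ in the direction $h$ is $\frac12\sum a_iG_{ii}$. Hence the information matrix is
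\begin{equation}\label{info}
\frac{nd}2\,I_{K-1},\qquad\text{where}\quad d=d(\Sigma)=\frac{E\,D(a)}{(n-1)(n+2)} .
\end{equation}
This defines the effective dimension. The vector $a$ is not explicit, and we handle it through the next two lemmas.

\begin{lemma}
The matrix $\diag(a)-(\partial a_i/\partial u_j)$ is positive semidefinite, and
\[
(a_i-a_j)\coth(u_{ij}/2)\le a_i+a_j\qquad(i<j).
\]
\end{lemma}

\begin{proof}[Proof of Lemma 2.2]
As a function of $\lambda$, $\Phi$ is symmetric, and it is concave by H\"older's inequality. The first assertion is this concavity in the variables $u$. Symmetry and concavity imply that the derivatives $\partial\Phi/\partial\lambda_i=a_i/\lambda_i$ are ordered oppositely to the $\lambda_i$. Thus $a_i\lambda_j\le a_j\lambda_i$ for $i<j$, which is equivalent to the second assertion.
\end{proof}

The following is the integration by parts formula of Stein (1986) and Haff (1991), written in logarithmic coordinates.

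\begin{lemma}
Let $\phi:\RR^m\to\RR^m$ be continuously differentiable, with $\phi$ and its derivatives bounded by a polynomial in $\lambda$. Then
\[
E\langle\alpha,\phi\rangle=E\Big\{2\dv\phi+\sum_{i<j}(\phi_i-\phi_j)\coth(u_{ij}/2)\Big\}.
\]
This applies in particular to linear functions of $\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma 2.3]
By the Jacobian of the singular value decomposition, the density of $u$ on $\{u_1>\dots>u_m\}$ is proportional to
\[
e^{-\Phi/2}\prod_i\lambda_i^{(M-m+1)/2}\prod_{i<j}(\lambda_i-\lambda_j)\ \propto\ e^{(M\sum u_i-\Phi)/2}\prod_{i<j}\sinh(u_{ij}/2).
\]
Twice its $i$th logarithmic derivative is $-\alpha_i+\sum_{j\ne i}\coth(u_{ij}/2)$. The density vanishes on the boundary. Since the $o_i^T\Sigma^{-1}o_i$ lie in a compact subset of $(0,\infty)$, the derivatives of $\Phi$ are bounded by polynomials in $\lambda$. For the same reason the density and its gradient are bounded by a polynomial times $\prod\lambda_i^{1/2}e^{-b\lambda_i}$, for some $b>0$. Integration by parts therefore leaves no boundary terms.
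\end{proof}

Let $J=nm(n-m)$ and
\[
d_*=\frac{J+m^3/3}{n^2}=\frac n3\Big\{1-\Big(1-\frac mn\Big)^3\Big\}\ \in\ [m/3,\,m].
\]

\begin{theorem}
For all $n\ge2$, $p$ and $\Sigma$,
\[
\frac{J+(m^3-m)/3}{(n-1)(n+2)}\ \le\ d\ \le\ p,
\]
and $d=p$ when $\Sigma$ is a multiple of the identity. Moreover,
\begin{equation}\label{dA}
0\le J+A-(n-1)(n+2)d\le2p,\qquad A\le np(m+1).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem 2.1]
Lemma 2.3 with $\phi=\one$ gives $E\sum\alpha_i=0$, that is, $E\sum a_i=np$. Consequently $ED(a)=J+ED(\alpha)$. With $\phi=(\sum\alpha_i)\one$, Lemmas 2.3 and 2.2 give $E(\sum\alpha_i)^2\le2E\sum a_i=2np$. This proves the first part of \eqref{dA}.

Next take the constant vector $\phi=s$, where $s_i=m+1-2i$. Then
\[
E\langle\alpha,s\rangle\ge\sum_{i<j}(s_i-s_j)=\|s\|^2=(m^3-m)/3 .
\]
Since $\sum s_i=0$, we have $0\le D(\alpha-s)=D(\alpha)-2\langle\alpha,s\rangle+\|s\|^2$. The lower bound on $d$ follows.

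If $O$ is observed, the information matrix is $(np/2)I_{K-1}$. The score of the mixture is the conditional expectation, given $X$, of the score with $O$ observed. Hence $d\le p$, with equality when the law of $X$ does not depend on $O$. Finally, $A\le p(n-1)(n+2)+2p-J=np(m+1)$.
\end{proof}

Thus $d\ge d_*\{1+o(1)\}$. If $p=o(n)$, then $d/p\to1$, and \eqref{info} agrees with the information in Lemma 3.2 of Kim (2021). We shall also use that, for $p\le n^2$ and large $n$,
\begin{equation}\label{size}
m\le4d,\qquad J\le4n^2d,\qquad A\le Cnmd .
\end{equation}
The last bound follows from the second part of \eqref{dA} when $p\le n$, and from the first part when $p>n$.

\section{Estimation of the score and of the information}

Let $\beta\ge1$, and write $\beta=1/\sin^2(\eta/2)$ with $0<\eta\le\pi$. Define
\[
\omega(x)=\frac1{1+\beta\sinh^2(x/2)},\qquad Q(x)=\frac{\sinh x}{\cosh x-\cos\eta},\qquad P(x)=\frac{\sin\eta}{\cosh x-\cos\eta}.
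\]
Then $Q+\ii P=\coth\{(x-\ii\eta)/2\}$ and $\beta\omega=|\sinh\{(x-\ii\eta)/2\}|^{-2}$. Direct calculation gives
\begin{gather}
Q=(1-\omega)\coth(x/2)=-\omega'/\omega,\qquad P=(\beta-1)^{1/2}\omega,\qquad2Q'=1-Q^2+P^2,\label{k1}\\
P^2+Q^2\le1+\beta\omega,\qquad2|Q'|\le\beta\omega.\label{k2}
\end{gather}
With sums over $1\le j\le m$, including $j=i$, put
\[
q_i=\sum_jQ(u_{ij}),\qquad w_i=\sum_j\omega(u_{ij}),\qquad w_+=\sum_iw_i .
\]
Note that $\sum q_i=0$ and $m\le w_+\le m^2$. The gradient of \eqref{crit} with respect to $u$ is $n\one+q$. We shall show that $q$ estimates $\alpha$, and that
\[
\hat A=\tfrac13\{m^3+(\beta-1)\|w\|^2\}
\]
estimates $A$. Let $R=\hat A-\|q\|^2$. The following inequality is the key step.

\begin{lemma}
$R\ge0$ for every $u\in\RR^m$ and every $\beta\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma 3.1]
Let $\varphi=\pi-\eta$ and $\zeta=e^{\ii\varphi/2}$, so that $\operatorname{Re}\zeta=\beta^{-1/2}>0$. The Hermitian matrix $B$ with entries
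\[
B_{jl}=\frac1{\cosh\{(u_{jl}+\ii\varphi)/2\}}=2(\lambda_j\lambda_l)^{1/2}\int_0^\infty e^{-t\zeta\lambda_j}\,e^{-t\bar\zeta\lambda_l}\,dt
\]
is positive semidefinite, and so is its entrywise conjugate $\bar B$. It therefore suffices to prove
\begin{equation}\label{cubic}
3R=\beta^{-1/2}\tr(B^2\bar B).
\end{equation}

For a triple of indices $(i,j,l)$ put $x=u_{ij}$, $y=u_{jl}$ and $z=u_{li}$, so that $x+y+z=0$. Write $b=\cos\eta$, $\sigma=\cosh x+\cosh y+\cosh z$ and $\Pi=(\cosh x-b)(\cosh y-b)(\cosh z-b)$. Since $Q$ is odd and $P$ is even, $3R$ is the sum over all $m^3$ triples of
\begin{equation}\label{triple}
1+\sum_{\rm cyc}Q(x)Q(y)+\frac13\sum_{\rm cyc}P(x)P(y).
\end{equation}
The addition formulas give $\cosh x\cosh y+\sinh x\sinh y=\cosh z$ and
\[
\cosh x\cosh y\cosh z+\sum_{\rm cyc}\sinh x\sinh y\cosh z=1 .
\]
Hence $\Pi$ times \eqref{triple} equals
\[
1-b\sigma+b^2\sigma-b^3+\tfrac13(1-b^2)(\sigma-3b)=(1-b)\{1+\tfrac13(1-2b)\sigma\}.
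\]

On the other hand,
\[
\Pi\,B_{ij}B_{jl}\bar B_{li}=8\cosh\frac{x-\ii\varphi}2\cosh\frac{y-\ii\varphi}2\cosh\frac{z+\ii\varphi}2 .
\]
Convert the product into a sum and use $\cos(3\varphi/2)=-(1+2b)\beta^{-1/2}$. The real part is then
\[
2\beta^{-1/2}\{1+\cosh x+\cosh y-(1+2b)\cosh z\},
\]
and its cyclic average is $2\beta^{-1/2}\{1+\frac13(1-2b)\sigma\}$. Since $1-b=2/\beta$, this proves \eqref{cubic}.
\end{proof}

For $i\ne j$ let $\Gamma_{ij}=(q_i-q_j)\coth(u_{ij}/2)$, and put $\Psi=2\dv q+\sum_{i<j}\Gamma_{ij}$. By Lemma 2.3, $E\Psi=E\langle\alpha,q\rangle$.

\begin{lemma}
$|\Psi-\hat A-R/2|\le\beta w_+/2$ and $(\sum_{i\ne j}\Gamma_{ij}^2)^{1/2}\le2m^2+\beta w_+$.
\end{lemma}

\begin{proof}[Proof of Lemma 3.2]
Apply $(\coth x-\coth y)\coth(x-y)=1-\coth x\coth y$ with $x=(u_{il}-\ii\eta)/2$ and $y=(u_{jl}-\ii\eta)/2$. Taking real parts and summing over $l$ gives
\[
\Gamma_{ij}=\sum_l\{1-Q(u_{il})Q(u_{jl})+P(u_{il})P(u_{jl})\}.
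\]
Use this formula to define $\Gamma_{ii}$ as well. By \eqref{k1},
\[
\tfrac12\sum_{i,j}\Gamma_{ij}=\tfrac12(3\hat A-\|q\|^2)=\hat A+R/2,\qquad\tfrac12\sum_i\Gamma_{ii}=\dv q+mQ'(0).
\]
Thus $\Psi-\hat A-R/2=\sum_{i\ne l}Q'(u_{il})-mQ'(0)$, and \eqref{k2} gives the first bound. The Frobenius norm of $\Gamma$ is at most $m^2+\sum_{i,l}(P^2+Q^2)(u_{il})$, and \eqref{k2} gives the second.
\end{proof}

\begin{lemma}
For all $n$, $p$, $\Sigma$ and $\beta\ge2$, we have $E\|w\|^2\le12A/\beta+36m$ and
\[
E\|\alpha-q\|^2+ER\le C(M+\beta)\{m+(mA/\beta)^{1/2}\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma 3.3]
Lemmas 3.1 and 3.2 give
\[
E\hat A\le E\langle\alpha,q\rangle+\tfrac\beta2Ew_+\le\tfrac12A+\tfrac12E\hat A+\tfrac\beta2Ew_+ .
\]
Let $y^2=E\|w\|^2$, so that $Ew_+\le m^{1/2}y$. Then
\[
\beta y^2/6\le E\hat A\le A+\beta m^{1/2}y\le A+\beta y^2/12+3\beta m,
\]
which is the first assertion.

Apply Lemma 2.3 to $\phi=\alpha$, and subtract the expectation of $\langle\alpha,q\rangle=\sum_{i<j}(a_i-a_j)Q(u_{ij})$. By \eqref{k1} and Lemma 2.2, for every $\beta\ge1$,
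\begin{align}
E\langle\alpha,\alpha-q\rangle&=E\Big\{2\dv a+\sum_{i<j}\omega(u_{ij})(a_i-a_j)\coth(u_{ij}/2)\Big\}\notag\\
&\le E\sum_ia_i(1+w_i)=np+MEw_++E\langle\alpha,w\rangle.\label{half}
\end{align}
Lemma 3.2 gives
\[
E\langle q,q-\alpha\rangle=E(\|q\|^2-\Psi)\le-\tfrac32ER+\tfrac\beta2Ew_+ .
\]
Adding these inequalities, we obtain
\[
E\|\alpha-q\|^2+\tfrac32ER\le Mm+(M+\beta/2)m^{1/2}y+A^{1/2}y .
\]
Here $R\ge0$, and $A^{1/2}\le M(2m)^{1/2}$ by \eqref{dA}. The bound on $y$ completes the proof.
\end{proof}

\begin{lemma}
For $\beta\ge1$, $\Var\hat A\le Cn(\beta^2Ew_+^2+m^4)$.
\end{lemma}

\begin{proof}[Proof of Lemma 3.4]
Work under $\PP_{\theta,\Sigma}$, where the rows of $X$ are independent. Replace one row by an independent copy, and mark the resulting quantities by $\circ$. Let $\mu$ be the counting measure of the $u_i$. By interlacing, the distribution functions of $\mu$ and $\mu^\circ$ differ by at most one. Hence $|\int g\,d(\mu-\mu^\circ)|\le\int|g'|$ for smooth $g$.

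Put $v=\omega*\mu$, so that $\|w\|^2=\int v^2d\mu$. We have $|v-v^\circ|\le2$, and $|v'|\le(1+\beta)^{1/2}v$ by \eqref{k1} and \eqref{k2}. Therefore
\begin{align*}
\big|\|w\|^2-\|w^\circ\|^2\big|&\le\int|(v^2)'|\,dx+\int|v^2-(v^\circ)^2|\,d\mu^\circ\\
&\le2(1+\beta)^{1/2}\sum_{i,j}(\omega*\omega)(u_{ij})+8w_+^\circ .
\end{align*}
Since $\omega$ is even and decreasing in $|x|$, and $\int\omega\le2\pi\beta^{-1/2}$, we have $(\omega*\omega)(x)\le4\pi\beta^{-1/2}\omega(x/2)$. Also $\omega(x/2)\le5\omega(x)$ for $|x|\le1$, and $\omega(x/2)\le16/\beta$ for $|x|\ge1$. It follows that $|\hat A-\hat A^\circ|\le C(\beta w_++\beta w_+^\circ+m^2)$. The inequality of Efron and Stein (1981) now gives the result.
\end{proof}

We estimate the effective dimension by $\hat d=(J+\hat A)/n^2$. For the moment it is evaluated at the true $\theta$.

\begin{theorem}
Let $p=o(n^{3/2})$ and $\beta=M/\sqrt n$, and put $\epsilon=\beta/n$, so that $\epsilon\to0$. For large $n$,
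\begin{equation}\label{rates}
Ew_+^2\le Cm^2nd/\beta,\qquad E\|\alpha-q\|^2+ER\le C\epsilon^{1/2}n^2d .
\end{equation}
Each of $n^2\hat d$, $J+\|q\|^2$ and $J+\Psi$ is equal to $n^2d\{1+o_P(1)\}$.
\end{theorem}

\begin{proof}[Proof of Theorem 3.1]
Insert \eqref{size} into Lemma 3.3 and use $w_+^2\le m\|w\|^2$ and $\beta\le n$. This gives the first bound in \eqref{rates}, and it bounds the left side of the second by $CMm(nd/\beta)^{1/2}$. The second bound follows because $M=\beta\sqrt n$ and $m^2\le4nd$.

Since $A\le Cn^2d$, \eqref{rates} yields $E\hat A=E\|q\|^2+ER=A+o(n^2d)$. Lemma 3.4 yields $\Var\hat A\le C\epsilon n^4d^2$. Together with \eqref{dA}, these show that $\hat d/d\to1$ in probability. By \eqref{rates}, both $R$ and $\beta w_+$ are $o_P(n^2d)$. The remaining assertions follow from the definition of $R$ and Lemma 3.2.
\end{proof}

\section{Asymptotic distribution of the estimators}

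We examine the first three derivatives of $L_\beta$. In this section $\beta=0$ or $\beta\ge1$. When $\beta=0$, the quantities $q$, $Q$, $\Gamma$, $\Psi$ and $w_+$ are read as zero.

\begin{lemma}
Suppose that $\beta\ge1$ or $p<n$. At the true $\theta$,
\[
-\nabla L_\beta=\{2\nu(J+\|q\|^2)\}^{1/2}\,\xi,
\]
where, given $u$, the law of $\xi$ is within $L_1$-Wasserstein distance $Cn^{-1/2}$ of $N(0,I_{K-1})$.
\end{lemma}

\begin{proof}[Proof of Lemma 4.1]
By Lemma 2.1, the derivative in the direction $h$ is $-\sum(n+q_i)G_{ii}$. Its conditional variance is $2\nu|h|^2D(n\one+q)$, and $D(n\one+q)=J+\|q\|^2>0$ almost surely.

We use the following consequence of Theorem 1 of Meckes and Meckes (2020). If $\Lambda$ is a nonscalar diagonal matrix and the $B_j$ are orthonormal traceless symmetric matrices, then the vector $(\tr V\Lambda V^TB_j)_j$, scaled to unit variances, is within distance $C\sqrt n\sum\|B_j\|_{op}^2$ of a standard normal vector. Take $\Lambda=\diag(n\one+q,0)$, and take $B_j=n^{-1/2}H_j$ for an orthonormal basis of $\cH$.
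\end{proof}

\begin{lemma}
Let $|h|=1$. Given $u$, the second derivative of $L_\beta$ at the true $\theta$ in the direction $h$ has mean $\nu(J+\Psi)$ and standard deviation at most
\[
\frac Cn\Big[\{n(J+\|q\|^2)\}^{1/2}+m^2+\beta w_+\Big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma 4.2]
By Lemma 2.1, the derivative is the quadratic form
\[
\langle G,\mathcal AG\rangle=\sum_{i\le m<j}(n+q_i)G_{ij}^2+\sum_{i<j\le m}\{\Gamma_{ij}G_{ij}^2+Q'(u_{ij})(G_{ii}-G_{jj})^2\},
\]
where $\mathcal A$ is a self-adjoint operator on symmetric matrices. Since $EG_{ij}^2=\nu$ and $E(G_{ii}-G_{jj})^2=4\nu$ for $i\ne j$, the mean is as stated. By Lemma 3.2 and \eqref{k2}, the Hilbert--Schmidt norm of $\mathcal A$ is at most $C$ times the expression in square brackets.

As $H$ is diagonal, the law of $G$ is unchanged if $V$ is Haar distributed on $SO(n)$. On that group, with the Frobenius metric, $\Var g\le Cn^{-1}E\|\nabla g\|^2$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4). The gradient of our form with respect to $V$ has norm at most $4\|H\|_{op}\|\mathcal AG\|_F$. Lemma 2.1 gives $E\|\mathcal AG\|_F^2\le2\nu\|\mathcal A\|_{HS}^2$, and the bound follows.
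\end{proof}

\begin{lemma}
The functions $L_0$ and $L_1$ are convex. At every $\theta'\in\cH$, the third derivatives of $L_\beta$ are bounded by $C\{nm+\beta^{3/2}w_+(\theta')\}$. For $\beta\ge1$,
\begin{equation}\label{wlip}
|\log w_i(\theta')-\log w_i(\theta)|\le C\beta^{1/2}|\theta'-\theta| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma 4.3]
Choose an $n\times m$ matrix $Y$ with $YY^T=XX^T$. The matrix $U=Y^Te^{-\Theta}Y$ has eigenvalues $\lambda_i(\theta)$, so $L_0=n\log\det U$. For $\beta\ge1$ put $N=\zeta\,U\otimes I+\bar\zeta\,I\otimes U$, with $\zeta$ as in Lemma 3.1. Since $|\zeta\lambda_i+\bar\zeta\lambda_j|^2=(\lambda_i-\lambda_j)^2+4\lambda_i\lambda_j/\beta$,
\[
L_\beta=(n-m)\log\det U+\log|\det N|+\text{constant}.
\]
For $\beta=1$ we have $\zeta=1$. By the Cauchy--Binet formula, both determinants are then polynomials in the $e^{-\theta_k}$ with nonnegative coefficients. Their logarithms are therefore convex.

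Differentiate along a unit direction at $\theta'$. For $k\le3$ we have $-CU\le U^{(k)}\le CU$. With $N_0=U\otimes I+I\otimes U$, it follows that $\|N_0^{-1/2}N^{(k)}N_0^{-1/2}\|_{op}\le C$. The singular values of $N_0^{1/2}N^{-1}N_0^{1/2}$ are
\[
\kappa_{ij}=\frac{\lambda_i+\lambda_j}{|\zeta\lambda_i+\bar\zeta\lambda_j|}=\{1+(\beta-1)\omega(u_{ij})\}^{1/2}\ge1 .
\]
The third derivative of $\log|\det N|$ is the real part of
\[
\tr(N^{-1}N''')-3\tr(N^{-1}N'N^{-1}N'')+2\tr\{(N^{-1}N')^3\}.
\]
H\"older's inequality for Schatten norms bounds it by $C\sum\kappa_{ij}^3\le C(m^2+\beta^{3/2}w_+)$. In the same way, the third derivative of $\log\det U$ is at most $Cm$. Polarization covers the mixed derivatives.

Finally, the minimax characterization of eigenvalues gives $|u_i(\theta')-u_i(\theta)|\le C|\theta'-\theta|$. Since $|(\log\omega)'|\le(1+\beta)^{1/2}$, \eqref{wlip} follows.
\end{proof}

We shall use an elementary consequence of Taylor's formula. Suppose that a smooth random function has Hessian $\mu\{I+o_P(1)\}$, with $\mu>0$, uniformly on a ball of radius $\rho$ about $\theta$. Suppose also that its gradient $g$ at $\theta$ satisfies $|g|/\mu=o_P(\rho)$. Then, with probability tending to one, it has a unique minimizer in the ball, and this is the interior point
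\begin{equation}\label{newton}
\theta-\{I+o_P(1)\}g/\mu .
\end{equation}

\begin{theorem}
(i) For any sequence $p$,
\[
(nd_*/2)^{1/2}(\tilde\theta-\theta)=\tau\xi+o_P(1),
\]
where $\tau$ is random with $0\le\tau\le1$, and $\xi\to N(0,I_{K-1})$ in distribution.

(ii) If $\limsup p/n<1$, then $\{p(n-p)/2\}^{1/2}(\hat\theta_{ML}-\theta)\to N(0,I_{K-1})$ in distribution.
\end{theorem}

\begin{proof}[Proof of Theorem 4.1]
For $\beta=1$ we have $\hat A=m^3/3$. Hence $J+\|q\|^2=n^2d_*-R$, and Lemma 3.2 gives $J+\Psi=n^2d_*+R/2+O(m^2)$. The standard deviation in Lemma 4.2 is $o(nm)$, and the third derivatives are $O(nm)$. By Lemma 4.1 the gradient is $O_P((nm)^{1/2})$. So \eqref{newton} applies with $\rho=n^{-1/4}$ and $\mu=nd_*+R/(2n)\ge nm/3$. By convexity, the local minimizer is the unique global one. This proves (i), with
\[
\tau=\frac{\{n^2d_*(n^2d_*-R)\}^{1/2}}{n^2d_*+R/2}.
\]
For (ii), use the same argument with $\beta=0$ and $\mu=J/n=p(n-p)$, which is of order $nm$.
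\end{proof}

\begin{theorem}
Let $p=o(n^{3/2})$, and let $\theta$ and $\Sigma$ be arbitrary. The estimator \eqref{est} satisfies
\[
(nd/2)^{1/2}(\hat\theta-\theta)\ \to\ N(0,I_{K-1})
\]
in distribution, and $\hat d(\hat\theta)/d\to1$ in probability.
\end{theorem}

\begin{proof}[Proof of Theorem 4.2]
Let $\beta=M/\sqrt n$. By Theorem 3.1 and Lemmas 4.1 and 4.2,
\begin{equation}\label{Delta}
\Delta_n:=-(2nd)^{-1/2}\nabla L_\beta(\theta)\to N(0,I_{K-1}),\qquad\nabla^2L_\beta(\theta)=nd\{I+o_P(1)\}.
\end{equation}
Let $\rho=(m\beta)^{-1/2}$. On the ball $|\theta'-\theta|\le2\rho$, \eqref{wlip} gives $w_+(\theta')\le Cw_+(\theta)$. By Lemma 4.3, \eqref{rates} and \eqref{size}, the Hessian varies on this ball by at most
\[
C\rho(nm+\beta^{3/2}w_+)=O_P\{\rho nm+(\beta mnd)^{1/2}\}=O_P\{(\rho+\epsilon^{1/2})nd\}.
\]
Therefore
\begin{equation}\label{hess}
\nabla^2L_\beta(\theta')=nd\{I+o_P(1)\}\qquad\text{uniformly for }|\theta'-\theta|\le2\rho .
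\end{equation}

We have $(nd)^{-1/2}\le2(nm)^{-1/2}=2\epsilon^{1/2}\rho$. By \eqref{newton}, the minimizer over this ball is $\theta+(2/nd)^{1/2}\{\Delta_n+o_P(1)\}$. This point is within $o_P(\rho)$ of $\theta$, and so is $\tilde\theta$, by Theorem 4.1. With probability tending to one, the ball in \eqref{est} therefore contains this point and lies inside the ball in \eqref{hess}. Thus the point is $\hat\theta$.

Since $\beta^{1/2}|\hat\theta-\theta|=o_P(1)$, \eqref{wlip} shows that $\hat d(\hat\theta)/\hat d(\theta)\to1$ in probability. Theorem 3.1 completes the proof.
\end{proof}

Put $\hat c_k=\exp(\hat\theta_k-\hat\theta_1)$, and let the $r_k$ converge. By the $\delta$-method, the vector with components $(nd)^{1/2}(\hat c_k/c_k-1)$, $2\le k\le K$, is asymptotically normal with mean zero and covariance matrix
\[
2\Big\{\diag\Big(\frac1{r_2},\dots,\frac1{r_K}\Big)+\frac1{r_1}\one\one^T\Big\}.
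\]
This is Lemma 3.3 of Kim (2021) with $d$ in place of $p$. Substituting $\hat d(\hat\theta)$ for $d$ gives confidence regions whose coverage converges uniformly in $\theta$ and $\Sigma$.

\section{The efficiency bound and its value}

Let $\delta=(2/nd)^{1/2}$. We first show that, locally, $-L_\beta/2$ is the log-likelihood of the mixture.

\begin{lemma}
If $p=o(n^{3/2})$, then for each fixed $h$, under $\bar\PP_\theta$,
\[
\log(F_{\theta+\delta h}/F_\theta)=\langle h,\Delta_n\rangle-|h|^2/2+o_P(1),
\]
with $\Delta_n$ as in \eqref{Delta}.
\end{lemma}

\begin{proof}[Proof of Lemma 5.1]
For $0\le t\le1$ put $\theta_t=\theta+t\delta h$ and $l(t)=\{L_\beta(\theta)-L_\beta(\theta_t)\}/2$, with $\beta=M/\sqrt n$. By \eqref{Delta} and \eqref{hess}, under $\bar\PP_\theta$ and uniformly in $t$,
\begin{equation}\label{quad}
l(t)=t\langle h,\Delta_n\rangle-t^2|h|^2/2+o_P(1).
\end{equation}
Let $e(t)$ be the derivative of $\log F_{\theta_t}-l(t)$. It equals $\frac\delta2\sum(\alpha_i-q_i)G_{ii}$, evaluated at $\theta_t$. Applying Lemma 2.1 and \eqref{rates} with $\theta_t$ as the true value, we get $\int e(t)^2F_{\theta_t}\le C|h|^2\epsilon^{1/2}$ for every $t$.

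Now
\[
F_{\theta_1}e^{-l(1)}-F_\theta=\int_0^1e(t)\,F_{\theta_t}\,e^{-l(t)}\,dt .
\]
Integrating over the event $\Omega_b=\{\sup_t|l(t)|\le b\}$ gives
\[
\int_{\Omega_b}\Big|\frac{F_{\theta_1}}{F_\theta}e^{-l(1)}-1\Big|F_\theta\ \le\ Ce^b|h|\epsilon^{1/4}\ \to\ 0 .
\]
By \eqref{quad}, $\liminf_n\bar\PP_\theta(\Omega_b)\to1$ as $b\to\infty$. Hence $\log(F_{\theta_1}/F_\theta)=l(1)+o_P(1)$.
\end{proof}

Let $\ell\ge0$ be a bounded, continuous, nondecreasing function on $[0,\infty)$, and let $Z\sim N(0,I_{K-1})$.

\begin{theorem}
Let $p=o(n^{3/2})$, and fix any sequences $\theta^0$ and $\Sigma$. Every sequence of estimators $T_n$ based on $X$, which may depend on $\theta^0$ and $\Sigma$, satisfies
\[
\lim_{b\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta^0|\le b\delta}\ \sup_{O\in O(p)}E_{\theta,O\Sigma O^T}\,\ell(|T_n-\theta|/\delta)\ \ge\ E\ell(|Z|).
\]
For the estimator \eqref{est}, the expectation converges to $E\ell(|Z|)$ uniformly in $\theta\in\cH$ and $O\in O(p)$.
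\end{theorem}

\begin{proof}[Proof of Theorem 5.1]
The supremum over $O$ is at least the risk under $\bar\PP_\theta$. By Lemma 5.1 and \eqref{Delta}, the experiments $(\bar\PP_{\theta^0+\delta h})_h$ are locally asymptotically normal with identity information matrix. The lower bound is then the H\'ajek--Le Cam local minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). The last assertion follows from Theorem 4.2, which holds along all parameter sequences, because $d(O\Sigma O^T)=d(\Sigma)$.
\end{proof}

If an estimator is unchanged by a rotation of the $p$ coordinates, its risk does not depend on $O$. For such estimators the bound holds at $\Sigma$ itself.

We now evaluate $d$. The hypothesis of the next theorem holds whenever $p/n\to\gamma\in(0,\infty)$ and the empirical distribution of the eigenvalues of $\Sigma$ converges weakly to a probability distribution on $(0,\infty)$. The density $f$ is then determined by the Marchenko--Pastur equation (Silverstein, 1995; Silverstein and Choi, 1995).

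\begin{theorem}
Let $p/n\to\gamma\in(0,\infty)$ and put $\gamma_1=\min(\gamma,1)$. Suppose that, at the true $\theta$, the empirical distribution of $\lambda_1/n,\dots,\lambda_m/n$ converges weakly in probability to a distribution with density $f$ on $(0,\infty)$. Then
\[
\frac dn\ \to\ \frac{1-(1-\gamma_1)^3}3+\frac{4\pi^2\gamma_1^3}3\int_0^\infty x^2f(x)^3\,dx\ <\ \infty .
\]
\end{theorem}

\begin{proof}[Proof of Theorem 5.2]
Fix $\beta\ge2$, and let $g(y)=e^yf(e^y)$. The quantity $(\beta-1)\|w\|^2/m^3$ is the integral of the bounded continuous function $P(x-y)P(x-z)$ against three copies of the empirical distribution of the $u_i-\log n$. Hence
\[
E\hat A/n^3\to\tfrac13\gamma_1^3(1+I_\beta),\qquad I_\beta=\int(P*g)^2g .
\]
By \eqref{dA}, $A=O(n^3)$. Lemma 3.3 and the Cauchy--Schwarz inequality then give $\limsup|E\hat A-A|/n^3\le C_\gamma\beta^{-1/4}$, where $C_\gamma$ does not depend on $\beta$. Using \eqref{dA} again,
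\[
\limsup_{n\to\infty}\Big|\frac dn-\gamma_1(1-\gamma_1)-\frac{\gamma_1^3}3(1+I_\beta)\Big|\le C_\gamma\beta^{-1/4}.
\]

We have $\int P=2(\pi-\eta)$, and $P/2\pi$ is an approximate identity as $\beta\to\infty$. Thus $P*g\to2\pi g$ in $L^1$, and Fatou's lemma gives $\liminf I_\beta\ge4\pi^2\int g^3$. The inequalities of H\"older and Young give $I_\beta\le4\pi^2\int g^3$. So $I_\beta\to4\pi^2\int g^3=4\pi^2\int x^2f^3$. This limit is finite because $d\le p$, and the theorem follows.
\end{proof}

For $\gamma<1$ this is \eqref{three}. Up to a constant factor, $\int g^3$ is the free Fisher information of the limiting log-spectrum in the sense of Voiculescu (1993). For $\Sigma=I$ and $\gamma<1$, the Marchenko--Pastur density gives $4\pi^2\gamma^2\int x^2f^3=3\gamma-\gamma^2$. The right side of \eqref{three} is then one, as Theorem 2.1 requires. The opposite extreme is a widely spread spectrum.

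\begin{theorem}
If $p=o(n^{3/2})$, then $\inf_\Sigma d(\Sigma)/d_*\to1$ and
\[
\inf_{T_n}\ \sup_{\theta,\Sigma}E_{\theta,\Sigma}\,\ell\big((nd_*/2)^{1/2}|T_n-\theta|\big)\ \to\ E\ell(|Z|).
\]
Both $\tilde\theta$ and $\hat\theta$ attain this limit.
\end{theorem}

\begin{proof}[Proof of Theorem 5.3]
Fix $n$ and $p$, take $\Sigma=\diag(t^{-1},\dots,t^{-p})$, and write $X=e^{\Theta/2}X_0\Sigma^{1/2}$ with $X_0$ standard normal. Let $t\to\infty$. By the minimax characterization of eigenvalues, almost surely each $t^i\lambda_i$ stays bounded away from $0$ and $\infty$. For $\beta=1$ it follows that $w\to\one$ and $q\to s$ boundedly, where $s_i=m+1-2i$.

Since $A$ is bounded and $E\sum\alpha_i=0$, the right side of \eqref{half} tends to $2np$. The left side is at least $(A-E\|q\|^2)/2$. Hence $\limsup_tA\le(m^3-m)/3+4np$. As $np=o(n^2m)$, Theorem 2.1 gives the first assertion.

Theorem 5.1, applied to a sequence with $d/d_*\to1$, gives the minimax lower bound. Theorems 4.1 and 4.2 show that both estimators attain it.
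\end{proof}

By Theorem 4.1, the effective dimension for maximum likelihood is $p(1-p/n)$. When $p/n\to\gamma\in(0,1)$, its asymptotic variance therefore exceeds that of $\hat\theta$ for every $\Sigma$, by a factor between
\[
1+\frac{\gamma^2}{3(1-\gamma)}\qquad\text{and}\qquad\frac1{1-\gamma}.
\]
Both ends are attained in the limit. For $\gamma=0.9$ they are $3.7$ and $10$. We do not know whether the condition $p=o(n^{3/2})$ in Theorems 4.2 and 5.1 can be weakened.

\section{An optimal test for homogeneity of covariance matrices}

Consider $H_0:c_2=\dots=c_K=1$, that is, $\theta=0$. Let $\lambda_i$ and $y_i$, $1\le i\le m$, be the nonzero eigenvalues and the corresponding unit eigenvectors of $\sum n_kS_k$. Compute $q$ from these eigenvalues with $\beta=M/\sqrt n$, and put
\[
t_k=\sum_{i=1}^m\frac{M+q_i}{\lambda_i}\,y_i^TS_ky_i,\qquad
\mathcal T=\frac{n(n-1)(n+2)}{2(J+\|q\|^2)}\sum_{k=1}^Kr_k(t_k-p)^2 .
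\]
No iteration is needed to compute $\mathcal T$. Fix a level $\alpha_0\in(0,1)$, and let $z$ be the upper $\alpha_0$ point of $\chi^2_{K-1}$. The test rejects when $\mathcal T>z$.

\begin{theorem}
(i) Under $H_0$, $\mathcal T\to\chi^2_{K-1}$ in distribution, for all sequences $p$ and $\Sigma$.

(ii) Let $p=o(n^{3/2})$. Under $\theta=\delta h$ with $h$ fixed, $\mathcal T$ converges in distribution to the noncentral $\chi^2_{K-1}(|h|^2)$.

(iii) Let $p=o(n^{3/2})$, and let $\psi_n$ be any tests based on $X$, possibly depending on $\Sigma$, with $\limsup\sup_OE_{0,O\Sigma O^T}\psi_n\le\alpha_0$. Then for every $b>0$,
\[
\limsup_{n\to\infty}\ \inf_{|h|=b}\ \inf_{O\in O(p)}E_{\delta h,O\Sigma O^T}\,\psi_n\ \le\ \Pr\{\chi^2_{K-1}(b^2)>z\},
\]
and the test based on $\mathcal T$ attains this bound.
\end{theorem}

\begin{proof}[Proof of Theorem 6.1]
The derivative of $u_i$ at $0$ in the direction $h$ is $-\sum_kn_kh_ky_i^TS_ky_i/\lambda_i$. If $p>n$, then $\sum u_i$ is constant on $\cH$, so the coefficient $n$ in \eqref{crit} may be replaced by $M$ in all cases. Since $\sum r_kt_k=p$, we get $-\nabla L_\beta(0)=n(t_k-p)_k$. Thus, under $H_0$, $\mathcal T=|\xi|^2$ with $\xi$ as in Lemma 4.1. This proves (i).

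If $p=o(n^{3/2})$, Theorem 3.1 gives $\mathcal T=|\Delta_n|^2+o_P(1)$ under $\bar\PP_0$. Lemma 5.1 and Le Cam's third lemma give the limit in (ii) under $\bar\PP_{\delta h}$. The law of $\mathcal T$ is the same under every $\PP_{\delta h,O\Sigma O^T}$. The proof of Lemma 5.1 applies unchanged to convergent sequences $h_n$, so the convergence of the power is uniform on $|h|=b$. This proves (ii) and the attainment in (iii).

For the bound in (iii), it suffices to consider the power under $\bar\PP_{\delta h}$. From any subsequence, extract a further one along which this power converges at $h=0$ and on a countable dense subset of the sphere $|h|=b$. By Lemma 5.1 and the representation theorem for tests (van der Vaart, 1998, Theorem 15.1), the limit is the power function of a test of level $\alpha_0$ based on one observation $x\sim N(h,I_{K-1})$. Such a power function is continuous in $h$. Its minimum over the sphere is at most its uniform average. The averaged likelihood ratio increases with $|x|$, so the Neyman--Pearson lemma bounds this average by $\Pr\{\chi^2_{K-1}(b^2)>z\}$.
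\end{proof}

Under $H_0$ the law of $X$ is invariant under $X\mapsto VX$ for $V\in O(n)$. Recomputing $\mathcal T$ after independent Haar rotations therefore gives a Monte Carlo test that is valid in finite samples for every $p$ and $\Sigma$.

For comparison, the homogeneity statistic of Kim (2021) equals $\frac12np|\hat\theta_{ML}|^2\{1+o_P(1)\}$ under $H_0$. When $p/n\to\gamma\in(0,1)$, Theorem 4.1 shows that it converges to $(1-\gamma)^{-1}\chi^2_{K-1}$, so the critical value derived for fixed $p$ no longer holds the level.

\vspace{.3cm}
\noindent{\bf References}
\vspace{.3cm}

\rf Anderson, G.W., Guionnet, A. and Zeitouni, O. (2010). {\em An Introduction to Random Matrices.} Cambridge University Press.

\rf Benaych-Georges, F. (2022). A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices. arXiv:2201.05690.

\rf Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\em Ann. Statist.} {\bf 9}, 586--596.

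\rf Eriksen, P.S. (1987). Proportionality of covariance matrices. {\em Ann. Statist.} {\bf 15}, 732--748.

\rf Federer, W.T. (1951). Testing proportionality of covariance matrices. {\em Ann. Math. Statist.} {\bf 22}, 102--106.

\rf Flury, B.N. (1986). Proportionality of $k$ covariance matrices. {\em Statist. Probab. Lett.} {\bf 4}, 29--33.

\rf Gerard, D. and Hoff, P. (2015). Equivariant minimax dominators of the MLE in the array normal model. {\em J. Multivariate Anal.} {\bf 137}, 32--49.

\rf Guttman, I., Kim, D.Y. and Olkin, I. (1985). Statistical inference for constants of proportionality. In {\em Multivariate Analysis VI} (P.R. Krishnaiah, ed.). Elsevier.

\rf Haff, L.R. (1991). The variational form of certain Bayes estimators. {\em Ann. Statist.} {\bf 19}, 1163--1190.

\rf James, W. and Stein, C. (1961). Estimation with quadratic loss. {\em Proc. Fourth Berkeley Symp.} {\bf 1}, 361--379.

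\rf Jensen, S.T. and Johansen, S. (1987). Estimation of proportional covariances. {\em Statist. Probab. Lett.} {\bf 6}, 83--85.

\rf Kim, M.G. (2021). Asymptotic distribution for the proportional covariance model. arXiv:2103.11280.

\rf Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. {\em Probab. Theory Related Fields} {\bf 151}, 233--264.

\rf Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. {\em Bernoulli} {\bf 28}, 1519--1547.

\rf Lehmann, E.L. and Romano, J.P. (2005). {\em Testing Statistical Hypotheses.} 3rd ed. Springer.

\rf McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

\rf Meckes, E.S. and Meckes, M.W. (2020). Random matrices with prescribed eigenvalues and expectation values for random quantum states. {\em Trans. Amer. Math. Soc.} {\bf 373}, 5141--5170. (Theorem number as in arXiv:1711.02710.)

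\rf Mei, T., Wang, C. and Yao, J. (2026). Many-sample tests for the dimensionality hypothesis for large covariance matrices among groups. arXiv:2602.12653.

\rf Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\em J. Multivariate Anal.} {\bf 55}, 331--339.

\rf Silverstein, J.W. and Choi, S.I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\em J. Multivariate Anal.} {\bf 54}, 295--309.

\rf Stein, C. (1956). Efficient nonparametric testing and estimation. {\em Proc. Third Berkeley Symp.} {\bf 1}, 187--195.

\rf Stein, C. (1986). Lectures on the theory of estimation of many parameters. {\em J. Soviet Math.} {\bf 34}, 1373--1403.

\rf Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\em Ann. Statist.} {\bf 3}, 267--284.

\rf Tsukuda, K. and Matsuura, S. (2019). High-dimensional testing for proportional covariance matrices. {\em J. Multivariate Anal.} {\bf 171}, 412--420.

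\rf van der Vaart, A.W. (1998). {\em Asymptotic Statistics.} Cambridge University Press.

\rf van der Vaart, A.W. and Wellner, J.A. (1996). {\em Weak Convergence and Empirical Processes.} Springer.

\rf Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. {\em Comm. Math. Phys.} {\bf 155}, 71--92.

\rf Xu, L., Liu, B., Zheng, S. and Bao, S. (2014). Testing proportionality of two large-dimensional covariance matrices. {\em Comput. Statist. Data Anal.} {\bf 78}, 43--55.

\end{document}
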